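# Counting components with the marginal likelihood: a staircase threshold for very wide Poisson NMF models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rank of a non-negative matrix factorization is often chosen by maximizing the marginal likelihood, and the choice is validated on data simulated from the model. We ask how large the true rank can be before this validation must fail. Consider an $I\times J$ matrix drawn from the Poisson model with exponential priors of fixed, known rates, where $J=I^{b+o(1)}\ge I$ and there are $R=I^{\rho+o(1)}$ components. We prove that the marginal likelihood finds $R$ exactly, with probability tending to one, whenever $\rho<\rho^\star(b)=\max_{k\ge1}\min\{k,(b+k)/(k+1)\}$. For $b>1$, this allows far more components than rows. For $b=1$ and for all $b\ge2$, the exponent is sharp: above it, no method can distinguish $R$ from $R+1$, even without the Poisson noise. For $1<b<2$, our two bounds on the exponent differ by at most $1/9$. On the flat parts of the staircase $\rho^\star$, a linear-time estimator based on the column sums attains the optimal exponent.

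***Index Terms*—** Bayesian model selection, non-negative matrix factorization, overcomplete dictionaries, information-theoretic thresholds

## 1. INTRODUCTION

The Bayesian way to choose the rank of a non-negative matrix factorization (NMF) of a data matrix $X$ is to compute

$$\hat R=\arg\max_{R\ge1}p(X|R),\tag{1}$$

where both factors are integrated out. Şimşekli, Badeau, Richard and Cemgil [1] proposed stochastic thermodynamic integration for estimating this marginal likelihood. They simulate from the Poisson NMF model of [2] and observe that the mode falls on the true rank. They then apply the method to a $257\times1661$ spectrogram, with candidate ranks up to 512, about twice the number of rows. Together, these experiments raise a question. If the model is correct and Eq. 1 is computed exactly, how many components can it count?

To our knowledge, this has not been determined. Singular learning theory describes the NMF marginal likelihood when a matrix of fixed size is observed repeatedly [3, 4]. Spectral methods handle large count matrices [5], but cannot return a rank above the smaller dimension. Moment formulas for the number of factors have been used for prior specification [6]. Gamma–Poisson models also have structured cumulant tensors [7], and tensor methods give sufficient conditions for learning overcomplete dictionaries [8, 9]. However, a single integer could be much easier to learn than a dictionary, so an impossibility result has to compare consecutive ranks directly.

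The closest results of this kind concern Wishart matrices. Gaussian Wishart matrices with $R$ and $R+1$ degrees of freedom become indistinguishable when $R$ is much larger than their size [10, 11]. For log-concave entries, a Gaussian approximation holds when $R$ exceeds the cube of the size, up to logarithms [12].

In this study, we show that Poisson NMF has a different threshold. For $I^2\le J\le I^4$, the largest countable rank is $I^{2/3}J^{1/3}$, up to a factor $I^{o(1)}$. It then stays at $I^2$ until $J=I^5$, starts to grow again, and continues through infinitely many such steps. We also determine the exponent for square matrices. Between $J=I$ and $J=I^2$, our bounds do not meet.

## 2. TECHNICAL BACKGROUND

### 2.1. Poisson NMF

The model in [1, Eq. 13] gives the entries of the two factors exponential priors with rates $\lambda_w$ and $\lambda_h$. With $\kappa=1/(\lambda_w\lambda_h)$, it can be written as

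$$W_{ir},H_{rj}\overset{\text{i.i.d.}}{\sim}\mathcal E(1),\qquad X_{ij}\,|\,W,H\sim\mathcal{PO}\Big(\kappa\sum_{r=1}^RW_{ir}H_{rj}\Big).\tag{2}$$

We write $\mathbb P_R$ for this law and $w_r$ for the columns of $W$. Throughout, $\kappa>0$ is fixed and known, $I\to\infty$, and

$$I\le J=I^{b+o(1)},\qquad R=I^{\rho+o(1)}\tag{3}$$

for constants $b\ge1$ and $\rho\ge0$. Tall matrices are covered by transposition.

### 2.2. Cumulants of a Column

Given $W$, the columns $Wh$ of $WH$ are i.i.d. For small $z$,

$$\log\mathbb E\big[e^{z\cdot Wh}\,\big|\,W\big]=\sum_{p\ge1}\frac1p\sum_{r=1}^R(w_r\cdot z)^p.\tag{4}$$

The data therefore provide noisy estimates of the tensors $\sum_rw_r^{\otimes p}$ for $p\ge1$. The rank is the missing term $p=0$.

## 3. THE STAIRCASE THRESHOLD

We first explain the threshold informally. The tensor of order $k+1$ has about $I^{k+1}$ entries, while the dictionary has $IR$ unknowns. It can thus resolve individual components only if $R\ll I^k$. One component raises the associated form on the unit sphere by $I^{(k+1)/2}$. The sampling error, uniformly over directions orthogonal to the all-ones vector, is about $R^{(k+1)/2}\sqrt{I/J}$. We therefore also need $R^{k+1}\ll JI^k$. Optimizing over the integer $k$ gives

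$$\rho^\star(b)=\max_{k\ge1}\ \min\Big\{k,\ \frac{b+k}{k+1}\Big\}.\tag{5}$$

**Theorem 1.** *Assume Eqs. 2 and 3.*

*(i) If $\rho<\rho^\star(b)$, then*
$$\sum_{R'\ne R}\frac{p(X|R')}{p(X|R)}\longrightarrow0\quad\text{in }\mathbb P_R\text{-probability}.$$
*In particular, $\mathbb P_R(\hat R=R)\to1$.*

*(ii) If $\rho>\rho^\star(b)$, and $b=1$ or $b\ge2$, then the total variation distance between the laws of $WH$ under $\mathbb P_R$ and $\mathbb P_{R+1}$ tends to zero. Hence so does the distance between the laws of $X$. For $1<b<2$, the same conclusions hold if $\rho>\min\{(b+1)/2,\,4/3\}$.*

The proof is given in the supplementary material below. Under (ii), the success probabilities of any rank selection rule at any fixed number of consecutive ranks sum to at most $1+o(1)$.

Part (ii) is the harder half. The low-order cumulants are measured so accurately that sampling noise alone cannot hide an additional component. We cancel its low-order cumulants by moving the other dictionary columns slightly, in several rounds. We then show that the movement and the remaining cumulants are jointly undetectable. The movement uses Moser's flow [13], and the last step builds on the second moment method for spiked tensors [14, 15].

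Part (i) concerns the exact marginal likelihood and does not bound the cost of computing it. For some shapes, however, a cheap estimator is optimal. Let $\hat c_q$ be the $q$th factorial cumulant of the empirical distribution of the column sums of $X$. With $(I)_q=I(I+1)\cdots(I+q-1)$, define

$$\tilde R_k=\sum_{q=1}^k(-1)^{q+1}\binom kq\frac{\hat c_q}{\kappa^q\,(q-1)!\,(I)_q}.\tag{6}$$

**Proposition 2.** *For fixed $k$, under $\mathbb P_R$,*
$$\tilde R_k-R=O_P\Big(\sqrt{R/I^k}+\sqrt{R^k/J}\Big).$$
*Thus, if $k^2\le b\le k^2+k-1$, rounding $\tilde R_k$ recovers $R$ with probability tending to one for every $\rho<k=\rho^\star(b)$, in $O(IJ)$ arithmetic operations.*

## 4. EXAMPLES

### 4.1. Nearly Square Matrices

For $b=1$, the threshold is $I^{1+o(1)}$. It is attained by $\tilde R_1=\sum_{ij}X_{ij}/(\kappa IJ)$, which uses only the total count. Recovering the rank of such simulated data is therefore a weak test of whether a method detects low-rank structure. In the synthetic setting of [1], where $I=100$, $J=75$ and both rates equal 5, this estimator is unbiased with standard deviation about $0.16\sqrt R$.

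### 4.2. Long Recordings

The first steps of the staircase are as follows, up to factors $I^{o(1)}$.

| Columns $J$ | Largest countable rank |
|---|---|
| $I^2$ to $I^4$ | $I^{2/3}J^{1/3}$ |
| $I^4$ to $I^5$ | $I^2$ |
| $I^5$ to $I^9$ | $I^{3/4}J^{1/4}$ |
| $I^9$ to $I^{11}$ | $I^3$ |

The spectrogram in [1] has $b\approx1.34$, where our bounds are $I^{2/3}J^{1/3}$ and $\sqrt{IJ}$. At this aspect exponent, overcomplete ranks are asymptotically countable under the model. This is not a finite-sample statement about speech.

## 5. CONCLUSION

For data drawn from the Poisson NMF model with known rates, we determined the exponent of the largest rank that can be recovered exactly when $b=1$ or $b\ge2$. The marginal likelihood attains it. We expect Eq. 5 to be sharp for $1<b<2$ as well, but have not proved this.

## 6. REFERENCES

[1] U. Şimşekli, R. Badeau, G. Richard, and A. T. Cemgil, "Stochastic thermodynamic integration: efficient Bayesian model selection via stochastic gradient MCMC," in *ICASSP*, 2016.

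[2] A. T. Cemgil, "Bayesian inference for nonnegative matrix factorisation models," *Comput. Intell. Neurosci.*, 2009.

[3] N. Hayashi and S. Watanabe, "Upper bound of Bayesian generalization error in non-negative matrix factorization," arXiv:1612.04112.

[4] N. Hayashi, Y. Maeda, and Y. Esaki, "Singularities of non-negative matrix factorization and their application to Bayesian inference," arXiv:2609.34043.

[5] B. Landa, T. T. C. K. Zhang, and Y. Kluger, "Biwhitening reveals the rank of a count matrix," arXiv:2103.13840.

[6] E. de Souza da Silva, T. Kuśmierczyk, M. Hartmann, and A. Klami, "Prior specification for Bayesian matrix factorization via prior predictive matching," arXiv:1910.12263.

[7] A. Podosinnikova, F. Bach, and S. Lacoste-Julien, "Rethinking LDA: moment matching for discrete ICA," in *NIPS*, 2015.

[8] A. Anandkumar, R. Ge, and M. Janzamin, "Learning overcomplete latent variable models through tensor methods," in *COLT*, 2015.

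[9] R. Ge and T. Ma, "Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms," in *APPROX/RANDOM*, 2015.

[10] R. Eldan, "An efficiency upper bound for inverse covariance estimation," *Israel J. Math.*, 2015.

[11] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz, "Testing for high-dimensional geometry in random graphs," *Random Structures Algorithms*, 2016.

[12] S. Bubeck and S. Ganguly, "Entropic CLT and phase transition in high-dimensional Wishart matrices," *Int. Math. Res. Not.*, 2018.

[13] J. Moser, "On the volume elements on a manifold," *Trans. Amer. Math. Soc.*, 1965.

[14] A. Montanari, D. Reichman, and O. Zeitouni, "On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors," in *NIPS*, 2015.

[15] A. Perry, A. S. Wein, and A. S. Bandeira, "Statistical limits of spiked tensor models," *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

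[16] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[18] G. Lugosi and S. Mendelson, "Mean estimation and regression under heavy-tailed distributions: a survey," *Found. Comput. Math.*, 2019.

# SUPPLEMENTARY MATERIAL

## A. CONVENTIONS AND TOOLS

Put $d=I$. We write $A\lesssim B$ for $A\le d^{o(1)}B$, with a deterministic factor that is uniform in the other variables. A quantity is *negligible* if it is smaller than every power of $d$. An event is *overwhelming* if its complement has negligible probability. Constants $C$ do not depend on $d$.

The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor, and $\|\cdot\|_1$ the total variation norm of a signed measure. Let $\mu=\mathcal E(1)^{\otimes d}$, let $\gamma$ be the standard Gaussian law on $\mathbb R^d$, and let $\mathbf 1$ be the all-ones vector. We use three standard results.

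**(T1) Hypercontractivity** [16]. A polynomial $f$ of degree at most $D$ satisfies $\|f\|_{L^q(\gamma)}\le C_{q,D}\|f\|_{L^2(\gamma)}$. This extends to vector-valued $f$ by Minkowski's inequality. It extends to $\mu$ because an exponential variable is half a sum of two squared normals. In particular, $|f|\lesssim\|f\|_{L^2}$ with overwhelming probability.

**(T2) Matrix Chernoff bounds** [17]. Let $G$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $B$. If $a_-\mathrm{Id}\preceq\mathbb EG\preceq a_+\mathrm{Id}$, then
$$\mathbb P(\lambda_{\min}(G)\le a_-/2)\le Ne^{-a_-/(8B)},\qquad\mathbb P(\lambda_{\max}(G)\ge x)\le N2^{-x/B}\quad(x\ge6a_+).$$

**(T3) Median of means** [18]. Split $N$ i.i.d. observations of variance $s^2$ into $n$ blocks. The median of the block means is within $2s/\sqrt{\lfloor N/n\rfloor}$ of the mean with probability at least $1-e^{-n/8}$.

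## B. PROOF OF THEOREM 1(i)

It suffices to find an event $E$, determined by $X$, such that

$$\mathbb P_R(E)\to1,\qquad\sum_{R'\ne R}\mathbb P_{R'}(E)\to0.\tag{7}$$

Indeed, the second expression is the $\mathbb P_R$-expectation of $1_E\sum_{R'\ne R}p(X|R')/p(X|R)$.

### B.1. The Total Count

Let $S=\sum_{ij}X_{ij}/(\kappa IJ)$. Under $\mathbb P_{R'}$, its mean given $W,H$ is a sum of $R'$ independent terms. Each is the product of an average of $I$ exponentials and an average of $J$ exponentials. The Marcinkiewicz–Zygmund inequality and the Poisson moment bounds give

$$\|S-R'\|_{L^q}\le C_q\sqrt{R'/d}.\tag{8}$$

If $\rho<1$, take $E=\{|S-R|<1/2\}$. Markov's inequality with $q=4$ proves Eq. 7.

Now let $\rho\ge1$. By Eq. 8 with $q$ large, the event $\{|S-R|\le\sqrt R\}$ has $\mathbb P_R$-probability tending to one. Its probabilities over all $R'$ with $|R'-R|>2\sqrt R$ sum to $O(d^{-q/2}\sqrt R)=o(1)$. It remains to construct a statistic that equals $R'$ with overwhelming $\mathbb P_{R'}$-probability, uniformly over $|R'-R|\le2\sqrt R$.

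### B.2. Components as Peaks

As in [9], we locate the components as peaks of a form on the sphere. Since $1\le\rho<\rho^\star(b)$, there is an integer $p\ge3$ with

$$\rho<p-1,\qquad p\rho<b+p-1.\tag{9}$$

In particular, $b>1$. Condition on the overwhelming event that all entries of $W$ are at most $K=\log^2d$. They remain i.i.d. Let $\mathcal N$ be a $1/(200p)$-net of the unit sphere of $\mathbf 1^\perp$, of size $e^{O(d)}$. For $u\in\mathcal N$, put $\xi_r=u\cdot w_r$ and
$$F(u)=d^{-p/2}\Big(\sum_{r\le R'}\xi_r^p-R\,\mathbb E\xi_1^p\Big).$$

Hoeffding's inequality gives $\mathbb P(|\xi_r|>x)\le2e^{-2x^2/K^2}$. Hence $\mathbb E\exp(K^{-2}\xi_r^21_{|\xi_r|>K^2})$ exceeds one by a negligible amount. By the exponential Markov inequality and Hoeffding's inequality,

$$\sum_r\xi_r^21_{|\xi_r|>K^2}\lesssim d,\qquad\Big|\sum_r\xi_r^p1_{|\xi_r|\le K^2}-R\,\mathbb E\xi_1^p\Big|\lesssim\sqrt{Rd},\tag{10}$$

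with failure probability $O(e^{-d\log d})$. These bounds therefore hold on all of $\mathcal N$ with overwhelming probability. They also imply $\sum_r\xi_r^2\lesssim R$.

Let $a_r$ be the projection of $w_r/\sqrt d$ onto $\mathbf 1^\perp$. With overwhelming probability, $|a_r\cdot a_s-\delta_{rs}|\lesssim d^{-1/2}$ for all $r,s$. Put $\eta=d^{-1/8}$ and $T(u)=\{r:|u\cdot a_r|>\eta\}$. The terms with $K^2<|\xi_r|\le\eta\sqrt d$ contribute $\lesssim\eta^{p-2}$ to $F(u)$. By Eqs. 9 and 10,
$$F(u)=\sum_{r\in T(u)}(u\cdot a_r)^p+o(1).$$

Any $\lceil2\eta^{-2}\rceil$ of the vectors $a_r$ have a Gram matrix of norm $1+o(1)$. Thus $T(u)$ has fewer elements than this, and $\sum_{r\in T(u)}(u\cdot a_r)^2\le1+o(1)$. With $M(u)=\max_r|u\cdot a_r|$, we obtain

$$M(u)^p-\big(1-M(u)^2\big)-o(1)\le|F(u)|\le M(u)+o(1).\tag{11}$$

### B.3. Estimating and Counting the Peaks

Fix such a $W$. A column $x$ of $X$ is Poisson with random mean $m=\kappa Wh$. For each fixed $q$,
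$$\|u\cdot m-\mathbb E\,u\cdot m\|_{L^q}\lesssim\sqrt R,\qquad\Big\|\sum_iu_i^2m_i\Big\|_{L^q}\lesssim R.$$

Apply (T3) with $\lceil d\log d\rceil$ blocks to $u\cdot x$ on the first half of the columns. This gives $a=a(u)$ with $|a-\mathbb E\,u\cdot m|\lesssim\sqrt R$. Define $g_q$ by
$$\sum_qg_q(x)\frac{s^q}{q!}=e^{-sa}\prod_i(1+su_i)^{x_i}.$$
The Poisson generating function yields $\mathbb E[g_q|m]=(u\cdot m-a)^q$ and
$$\mathbb E[g_q^2|m]=\sum_{j=0}^q\binom qj^2j!\,(u\cdot m-a)^{2q-2j}\Big(\sum_iu_i^2m_i\Big)^j.$$
Hence $\mathbb Eg_q^2\lesssim R^q$. On the second half of the columns, (T3) estimates the $q$th moment of $u\cdot m-a$ with error $\lesssim R^{q/2}\sqrt{d/J}$. This holds for all $q\le p$ and $u\in\mathcal N$ with overwhelming probability.

The $p$th cumulant is a weighted homogeneous polynomial in these moments, so it is estimated with error $\lesssim R^{p/2}\sqrt{d/J}$. This is $o(d^{p/2})$ by Eq. 9. By Eq. 4, the cumulant equals $\kappa^p(p-1)!\sum_r\xi_r^p$. We thus have an estimate $\hat F$ with $\max_{\mathcal N}|\hat F-F|=o(1)$.

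Form a graph on $\{u\in\mathcal N:|\hat F(u)|\ge0.97\}$, joining $u$ and $u'$ when $|u\cdot u'|>0.7$. By Eq. 11, every vertex is within $17^\circ$ of a line $\mathbb Ra_r$, and every such line has a vertex this close to it. Vertices near the same line are joined. Vertices near different lines are not, because the lines are asymptotically orthogonal. The graph therefore has exactly $R'$ connected components. ∎

## C. PROOF OF THEOREM 1(ii)

### C.1. Four Lemmas

Fix $\delta>0$ and integers $1\le k<D$. Put $\tau=d^{-\delta/3}$ and $Q=(\mathrm{Id}+\mathbf 1\mathbf 1^\top)^{-1/2}$, so that $\|Q\|\le1$ and $|Q\mathbf 1|\le1$.

**Lemma 3 (a Gaussian summand).** *Let $W,H$ have inner dimension $m=d^{\rho+o(1)}$ with $\rho>1$, and put $\sigma^2=m/(16\log^3d)$. Up to negligible total variation, $\sigma^{-1}QWH$ has the law of $Z+V$, where $Z\sim\gamma^{\otimes J}$ and $V$ is independent of $Z$.*

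*Proof.* Put $s=1/\log d$. On $[0,\infty)$, the density $e^{-x}$ is at least $s/2$ times the $\mathcal N(1,s^2)$ density. The latter has negligible mass below zero. Up to negligible error, we may therefore draw each $H_{rj}$ from $\mathcal N(1,s^2)$ when an independent Bernoulli$(s/4)$ variable $\epsilon_{rj}$ equals one, and from another fixed law otherwise.

Given $W$ and $\epsilon$, column $j$ of $QWH$ has an independent Gaussian summand with covariance $s^2\sum_r\epsilon_{rj}Qw_rw_r^\top Q$. We have $\mathbb E\,Qw_rw_r^\top Q=\mathrm{Id}$. Applying (T2) to the terms with $|w_r|_\infty\le\log^2d$ shows that, with overwhelming probability, all $J$ covariances dominate $\sigma^2\mathrm{Id}$. Split off this fixed covariance. ∎

For a polynomial $c(z)=\sum c_\alpha z^\alpha$, define $\|c\|^2=\sum\alpha!\,c_\alpha^2$ and $c^\sharp=c(-\nabla)\gamma/\gamma$. By Hermite orthogonality, $\|c^\sharp\|_{L^2(\gamma)}=\|c\|$ and $\int c^\sharp d\gamma=c(0)$.

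Multiplying polynomials amounts to symmetrizing the tensor product of their coefficient tensors. For bounded degrees, multiplication is therefore a linear map of norm at most $C$ on the Hilbert tensor product. Put $\mathsf E(c)=\sum_{a=0}^Dc^a/a!$.

**Lemma 4 (transferring cumulants to the Gaussian).** *Let $y_1,\dots,y_N$ and $y'_1,\dots,y'_{N'}$ have norms at most $\tau$. Let $\nu,\nu'$ be the laws of $\sum h_iy_i$ and $\sum h_iy_i'$, with independent $h_i\sim\mathcal E(1)$. Suppose that*
$$c(z)=\sum_{p=1}^D\frac1p\Big(\sum_i(y_i\cdot z)^p-\sum_i(y_i'\cdot z)^p\Big)$$
*satisfies $\|c\|\le\tau$. Then*
$$\big\|\gamma*\nu-(\mathsf E(c)^\sharp\gamma)*\nu'\big\|_1\le C(N+N')\tau^{D+1}.$$

*Proof.* Replace the $h_i$ by gamma variables of shape $s$ to obtain convolution semigroups $\nu_s$ and $\nu'_s$. The first has generator
$$\mathcal Af=\sum_i\int_0^\infty\big(f(\cdot-uy_i)-f\big)e^{-u}\frac{du}u,$$
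and $\mathcal A'$ is analogous. Let $f_s=\mathsf E((1-s)c)^\sharp\gamma$. Taylor's formula shows that $(\mathcal A-\mathcal A')f_s$ differs from $c(-\nabla)f_s$ in $L^1$ by at most
$$\sum_i\|(y_i\cdot\nabla)^{D+1}f_s\|_1+\sum_i\|(y'_i\cdot\nabla)^{D+1}f_s\|_1\le C(N+N')\tau^{D+1}.$$
Also, $\partial_sf_s+c(-\nabla)f_s=(1-s)^D(c^{D+1})^\sharp\gamma/D!$ has norm at most $C\tau^{D+1}$. Now differentiate $f_s*\nu_s*\nu'_{1-s}$ in $s$ and integrate over $[0,1]$. ∎

**Lemma 5 (signed tilts).** *Let $\pi$ be $\mu$ or $\gamma$, and let $N\le d^C$. If $f,g$ are centered polynomials of bounded degree with $L^2(\pi)$ norms at most $\tau$, then $\|((1+f)\pi)^{\otimes N}\|_1\le1+o(1)$ and*
$$\big\|((1+f)\pi)^{\otimes N}-((1+g)\pi)^{\otimes N}\big\|_1\le C\sqrt N\|f-g\|_{L^2}+o(1).$$

*Proof.* By (T1), restricting to $\{|f|,|g|\le1/2\}$ and renormalizing changes each factor negligibly. The resulting probability measures have squared Hellinger distance at most $C\|f-g\|_{L^2}^2$, plus a negligible term. Squared Hellinger distance is subadditive over products. ∎

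Let $\phi_\alpha(x)=\prod_iL_{\alpha_i}(x_i)$ be the Laguerre polynomials. They are orthonormal under $\mu$, and $\phi_\alpha(0)=1$. Laguerre's equation and Rodrigues' formula give

$$\sum_i\big(x_i\partial_i^2+(1-x_i)\partial_i\big)\phi_\alpha=-|\alpha|\phi_\alpha,\qquad\langle g,\phi_\alpha\rangle_\mu=\frac{(-1)^{|\alpha|}}{\alpha!}\mathbb E_\mu[x^\alpha\partial^\alpha g].\tag{12}$$

Write $\phi=(\phi_\alpha)_{1\le|\alpha|\le D}$. For a vector $t$ with these indices, $t^{(q)}$ is its part of degree $q$, and $\Pi t$ is its part of degree at most $k$.

If $g$ has degree at most $q\le D$ and $1\le j\le q$, then

$$\mathbb E_\mu|\nabla^jg|^2\le C\|g\|_{L^2}^2,\qquad|\nabla^jg(x)|^2\lesssim d^{q-j}\|g\|_{L^2}^2\quad\text{for }|x|_\infty\lesssim1.\tag{13}$$

For the first bound, sum $\|\partial_ig\|_{L^2}^2\le C\sum_{\alpha:\alpha_i>0}\langle g,\phi_\alpha\rangle^2$ over $i$ and iterate. For the second, expand each derivative in the $O(d^{q-j})$ basis functions of degree at most $q-j$ and apply Cauchy–Schwarz.

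For $\theta=(\theta_\alpha)_{1\le|\alpha|\le k}$, put
$$f_\theta=\sum\theta_\alpha\phi_\alpha,\qquad\psi_\theta=\sum\theta_\alpha\phi_\alpha/|\alpha|,\qquad v_\theta(x)=(x_i\partial_i\psi_\theta(x))_{i\le d}.$$

**Lemma 6 (moving one column).** *Let $|\theta|\le\tau$ and $x\sim\mu$. There are an overwhelming set $\Omega$ and a map $x\mapsto x'$, equal to the identity outside $\Omega$, with the following properties. Put $\Delta=\phi(x')-\phi(x)$ and $e=1_\Omega(x)\big(\Delta-\nabla\phi(x')v_\theta(x')\big)$.*

*(a) The law of $x'$ differs negligibly from $(1+f_\theta)\mu$. The image of $\mu|_\Omega$ is at most $2\mu$. On $\Omega$, we have $|x|_\infty,|x'|_\infty\lesssim1$.*

*(b) The vector $\mathbb E\Pi\Delta-\theta$ is negligible, and $|\Delta^{(q)}|^2\lesssim d^{q-1}|\theta|^2$.*

*(c) We have $|\mathbb Ee^{(q)}|\lesssim|\theta|^2$ and $|e^{(q)}|^2\lesssim d^{q-1}|\theta|^4$.*

*Proof.* Drop the subscript $\theta$. By (T1) and Eq. 13, there is an overwhelming set $\Omega\subset(0,\log^2d]^d$ on which $f$, $\psi$ and all their derivative tensors have norm $\lesssim|\theta|$. Taylor expansion extends these bounds to the unit ball around each $x\in\Omega$. On that ball, $|f|,|v|,\|\nabla v\|\lesssim|\theta|$.

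For $x\in\Omega$, solve
$$\dot x_s=\frac{v(x_s)}{1+sf(x_s)},\qquad x_0=x,$$
and set $x'=x_1$. The path has length $\lesssim|\theta|$, so it stays in the ball. It also stays positive, since $v_i$ contains the factor $x_i$.

By Eq. 12, $\operatorname{div}(\mu v)=-f\mu$. Thus $(1+sf)\mu$ satisfies the continuity equation for this flow. The flow is injective, so it carries $\mu|_\Omega$ to $(1+f)\mu$ restricted to the image $\Omega'$ of $\Omega$. Hence $\int_{(\Omega')^c}(1+f)\,d\mu=\mu(\Omega^c)$. Since $\{|f|>1/2\}$ contributes negligibly, $\Omega'$ is overwhelming too. This proves (a) and, by orthonormality, the first claim in (b).

Let $g=\beta\cdot\phi^{(q)}$ with $|\beta|=1$. On $\Omega$,
$$\beta\cdot e^{(q)}=\int_0^1\Big(\frac{\nabla g\cdot v}{1+sf}(x_s)-(\nabla g\cdot v)(x')\Big)ds.$$
Expanding $g$ around $x$ gives $|\beta\cdot e^{(q)}|\lesssim|\theta|^2\sum_{j\ge1}|\nabla^jg(x)|$. Similarly, $|\beta\cdot\Delta^{(q)}|\lesssim|\theta|\sum_{j\ge1}|\nabla^jg(x)|$. Apply the two bounds of Eq. 13 and take the supremum over $\beta$. ∎

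### C.2. Choice of Parameters

Every situation in Theorem 1(ii) falls under one of two cases.

1. $\rho>\max\{\rho^\star(b),4/3\}$. Set $k=\bar k=\lceil\rho\rceil$.
2. $\rho>(b+1)/2$. Set $k=1$ and $\bar k=2$.

Let $m=\lfloor R/(n+1)\rfloor$ for a constant $n$ chosen below, and take $\sigma$ from Lemma 3. Define
$$\omega_q=J\sigma^{-2q}\ \ (q>k),\qquad\omega_q=\omega:=\max\{1/m,\omega_{k+1}\}\ \ (q\le k),\qquad\|t\|_*^2=\sum_q\omega_q|t^{(q)}|^2.$$

There is a $\delta>0$, depending only on $b$ and $\rho$, such that for large $d$

$$\sigma^2\ge d^{1+\delta},\qquad\omega_q\le d^{1-\max(q,\bar k)-\delta},\qquad J\sigma^{-2\bar k}\le d^{-\delta},\qquad\frac{\omega d^{2k}}{m^2}\le d^{-\delta}.\tag{14}$$

In case 2, this follows from $\rho>1$ and $2\rho>b+1$. In case 1, we have $k-1<\rho\le k$, so Eq. 5 forces $b<(k+1)\rho-k\le k\rho$. This gives $\omega=1/m$ and the first three inequalities. The last one requires $3\rho>2k$, which follows from $\rho>4/3$ when $k=2$ and from $\rho>k-1$ when $k\ge3$.

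Eq. 14 implies

$$m\ge d^{\bar k-1+\delta},\qquad\omega_q(1+d^{q-1}/m)\le2\omega.\tag{15}$$

Fix $n>1+(k+b)/\delta$ and $D>\max\{k+1,\,3(\rho+b)/\delta\}$.

Put $y(x)=Qx/\sigma$, applied columnwise to matrices. Use Lemma 3 on $m$ of the components. Adding a common independent matrix cannot increase total variation. It therefore suffices to compare the laws $\mathbf P$ and $\mathbf Q$ of
$$Z+y(W)H,$$
where $W$ has $nm$ columns under $\mathbf P$ and $nm+1$ columns under $\mathbf Q$.

Under $\mathbf Q$, divide the dictionary into $n$ blocks of $m$ columns and one extra column $w$. At negligible cost, condition on $|w|_\infty\le\log^2d$. Then

$$\|\phi(w)\|_*^2\lesssim\sum_q\omega_qd^q\lesssim d^{1-\delta}.\tag{16}$$

### C.3. From Laguerre Coefficients to Cumulants

Let $G_z(x)=\sum_{p=1}^D(y(x)\cdot z)^p/p$, and define the polynomial
$$(\mathcal Tt)(z)=\sum_\alpha t_\alpha\langle G_z,\phi_\alpha\rangle_\mu.$$
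Since $G_z(0)=0$, we have $G_z(x)=\mathcal T(\phi(x)-\phi(0))(z)$.

The vector $\phi(0)$ is too large to cancel by moving columns. We leave most of it in the noise, using the functional
$$\mathcal Dg=\sum_{q=\bar k}^D\frac{(-1)^q}{q!}\,\mathbb E_\mu[(\mathbf 1\cdot\nabla)^qg].$$
If all $\alpha_i\le1$ and $\bar k\le|\alpha|\le D$, then $\phi_\alpha$ is a product of factors $1-x_i$, and $\mathcal D\phi_\alpha=1=\phi_\alpha(0)$. There are $O(d^{\max(q,\bar k)-1})$ other indices of degree $q$, and $\mathcal D\phi_\alpha$ is bounded. By Eq. 14,

$$\|\mathcal D\phi-\phi(0)\|_*^2\lesssim d^{-\delta}.\tag{17}$$

We also have

$$\|\mathcal Tt\|^2\lesssim\sum_q\sigma^{-2q}|t^{(q)}|^2,\qquad\|\mathcal T\mathcal D\phi\|^2\lesssim\sigma^{-2\bar k}.\tag{18}$$

To see this, pair the coefficient tensor of degree $p$ with a unit symmetric tensor $\beta$, and put $g(x)=\langle\beta,y(x)^{\otimes p}\rangle$. Up to constants, the two pairings are $\sum t_\alpha\langle g,\phi_\alpha\rangle$ and $\mathcal Dg$. For $q\le p$, both $|\nabla^qg|$ and $|(\mathbf 1\cdot\nabla)^qg|$ are at most $C\sigma^{-q}|y(x)|^{p-q}$, because $\|Q\|\le1$ and $|Q\mathbf 1|\le1$. The moments of $|y(x)|$ are bounded, which gives the second estimate. For the first, Eq. 12 and Cauchy–Schwarz bound the contribution of $t^{(q)}$ by
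$$|t^{(q)}|\,\mathbb E\big[|x|_\infty^q|\nabla^qg|\big]\lesssim\sigma^{-q}|t^{(q)}|.$$

### C.4. Cancelling the Low-Order Cumulants

Start from $t_1=\phi(w)-\phi(0)+\mathcal D\phi$. For $j=1,\dots,n$, move each column of block $j$ by Lemma 6 with $\theta_j=\Pi t_j/m$, and set
$$t_{j+1}=t_j-\sum_{\text{block }j}\Delta.$$
If $|\theta_j|>\tau$, leave the block unchanged. Let $W'$ consist of the $nm$ moved columns. The polynomial of Lemma 4 that compares the original dictionary with $W'$ is

$$c=\mathcal T(t_{n+1}-\mathcal D\phi).\tag{19}$$

Block $j$ is independent of $t_j$. When $|\theta_j|\le\tau$, Lemma 6(b) and Eq. 15 give
$$\mathbb E\big[|\Pi t_{j+1}|^2\,\big|\,t_j\big]\lesssim md^{k-1}|\theta_j|^2\le d^{-\delta}|\Pi t_j|^2,$$
up to a negligible term. Since $|\Pi t_1|^2\lesssim d^k$, induction and Markov's inequality show that, with probability $1-o(1)$,

$$|\theta_j|^2\lesssim d^k/m^2\le d^{-2\delta}\ \text{ for all }j,\qquad J|\Pi t_{n+1}|^2\lesssim d^{-\delta}.\tag{20}$$

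We next approximate $t_j$ by a vector that is linear in $\phi(w)$ once $W'$ is given. Define
$$A_j\theta=\frac1m\sum_{x'\in\text{block }j}\nabla\phi(x')v_\theta(x').$$
Let $M_q(x)$ be the matrix with entries $\sqrt{x_i}\,\partial_i\phi_\alpha(x)$, with rows indexed by $|\alpha|=q$. Eq. 12 gives $\mathbb E_\mu M_qM_q^\top=q\,\mathrm{Id}$. Eq. 13 gives $\|M_q(x)\|^2\lesssim d^{q-1}$ when $|x|_\infty\lesssim1$. By Lemma 6(a) and (T2), with overwhelming probability,
$$\Big\|\sum_{x'\in\text{block }j}M_q(x')M_q(x')^\top\Big\|\lesssim m+d^{q-1}.$$
Since $\nabla\phi^{(q)}v_\theta=M_q\sum_{l\le k}M_l^\top\theta^{(l)}/l$ and $m\ge d^{k-1}$, Cauchy–Schwarz yields
$$|(A_j\theta)^{(q)}|^2\lesssim(1+d^{q-1}/m)|\theta|^2\quad\text{for all }\theta.$$

Redefine $A_j$ to be zero whenever this bound fails. Then $A_j$ depends only on the $j$th block of $W'$. By Eq. 15, it always satisfies $\|A_j\Pi t\|_*\lesssim\|t\|_*$. Define
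$$\tilde t_1=\phi(w),\qquad\tilde t_{j+1}=\tilde t_j-A_j\Pi\tilde t_j,\qquad\tilde\theta_j=\Pi\tilde t_j/m,\qquad\tilde c=\mathcal T(\mathrm{Id}-\Pi)\tilde t_{n+1}.$$
For every $W'$, these are linear functions of $\tilde t_1$. They satisfy the operator bounds

$$m|\tilde\theta_j|^2\lesssim\|\tilde t_1\|_*^2,\qquad J\|\tilde c\|^2\lesssim\|\tilde t_1\|_*^2.\tag{21}$$

By Eq. 16, we therefore always have $|\tilde\theta_j|^2\lesssim d^{-\delta}$ and $\|\tilde c\|^2\lesssim d^{-\delta}$.

With probability $1-o(1)$, the exact recursion reads $t_{j+1}=t_j-A_j\Pi t_j-\sum_{\text{block }j}e$. When $\theta_j$ satisfies Eq. 20, Lemma 6(c) and Eqs. 14 and 15 give
$$\mathbb E\Big[\Big\|\sum_{\text{block }j}e\Big\|_*^2\,\Big|\,t_j\Big]\lesssim|\theta_j|^4\sum_q\omega_q(m^2+md^{q-1})\lesssim\frac{\omega d^{2k}}{m^2}\le d^{-\delta}.$$
Starting from Eq. 17, induction bounds $t_j-\tilde t_j$. Combining this with Eqs. 14 and 18–20, we obtain, with probability $1-o(1)$,

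$$m|\theta_j-\tilde\theta_j|^2\le\|t_j-\tilde t_j\|_*^2\lesssim d^{-\delta},\qquad J\|c-\tilde c\|^2\lesssim d^{-\delta}.\tag{22}$$

### C.5. An Approximate Likelihood Ratio

Let $\pi_0=\mu^{\otimes nm}\otimes\gamma^{\otimes J}$, a law for pairs $(W',Z)$. Let $\mathsf K$ be the Markov kernel that sends $(W',Z)$ to $Z+y(W')H'$, with fresh exponential activations $H'$. Then $\mathbf P=\pi_0\mathsf K$. Define
$$\Lambda_w(W',Z)=\prod_{j=1}^n\ \prod_{x'\in\text{block }j}\big(1+f_{\tilde\theta_j}(x')\big)\ \prod_{l=1}^J\mathsf E(\tilde c)^\sharp(Z_l),\qquad\bar\Lambda=\mathbb E_w\Lambda_w.$$

This signed density has $n+1$ stages, one for each block and one for $Z$. The coefficients of a stage depend only on $w$ and the earlier blocks. Each stage has conditional integral one, so $\int\bar\Lambda\,d\pi_0=1$. By Lemma 5, each also has conditional $L^1$ norm at most $1+o(1)$, uniformly. We claim that

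$$\|\mathbf Q-(\bar\Lambda\pi_0)\mathsf K\|_1\to0.\tag{23}$$

First consider the moved blocks. By Lemmas 5 and 6(a) and Eq. 22, outside an event of probability $o(1)$, the law of the $j$th moved block given the past is within $o(1)$ of $((1+f_{\tilde\theta_j})\mu)^{\otimes m}$. By induction, the joint law of $(w,W')$ is within $o(1)$ of the signed measure defined by the first $n$ stages.

Next condition on the whole original dictionary. With probability $1-o(1)$, the hypotheses of Lemma 4 hold, and its error is $o(1/J)$ by the choice of $D$. The law of the $J$ data columns is then within $o(1)$ of the measure obtained by adding $y(W')H'$ to noise with signed law $(\mathsf E(c)^\sharp\gamma)^{\otimes J}$. Since $\|\mathsf E(c)-\mathsf E(\tilde c)\|\le C\|c-\tilde c\|$, Lemma 5 and Eq. 22 allow us to replace $c$ by $\tilde c$. The exceptional events contribute $o(1)$, because every stage has bounded norm. This proves Eq. 23.

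Consequently,
$$\|\mathbf Q-\mathbf P\|_1\le\big(\mathbb E_{\pi_0}\bar\Lambda^2-1\big)^{1/2}+o(1).$$

### C.6. The Second Moment

For kernels in $(w,w')$, write $\mathcal K_1\preceq\mathcal K_2$ if their difference is positive semidefinite. By the Schur product theorem, this order is preserved under pointwise multiplication by a positive semidefinite kernel. Put
$$\mathcal K(w,w')=\sum_q\omega_q\,\phi^{(q)}(w)\cdot\phi^{(q)}(w').$$

Eq. 21 bounds linear maps of $\phi(w)$. Hence there is a deterministic $B=d^{o(1)}$ such that, for every $W'$,
$$m\,\tilde\theta_j(w)\cdot\tilde\theta_j(w')\preceq B\mathcal K,\qquad J\langle\tilde c(w),\tilde c(w')\rangle\preceq B\mathcal K.$$

Given the earlier stages, the $\pi_0$-expectation of the product of the $j$th stages of $\Lambda_w$ and $\Lambda_{w'}$ is
$$\big(1+\tilde\theta_j(w)\cdot\tilde\theta_j(w')\big)^m\preceq e^{B\mathcal K}.$$
For the last stage, $\mathsf E(\tilde c)-1$ is a bounded linear image of $(\tilde c^{\otimes a})_{1\le a\le D}$. The corresponding expectation is therefore
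$$\big(1+\langle\mathsf E(\tilde c(w))-1,\ \mathsf E(\tilde c(w'))-1\rangle\big)^J\preceq\exp\Big(CJ\sum_{a=1}^D(B\mathcal K/J)^a\Big).$$

The dominating kernels do not depend on $W'$. For each fixed $W'$, the product of the earlier stages at $w$ and $w'$ is a positive semidefinite kernel of rank at most one. We can thus integrate the stages from last to first, replacing each by its dominating kernel. Then integrate over independent $w$ and $w'$. Since $B|\mathcal K|\le J$ by Eq. 16, this gives

$$\mathbb E_{\pi_0}\bar\Lambda^2\le\mathbb E_{w,w'}\exp\big(d^{o(1)}|\mathcal K(w,w')|\big).\tag{24}$$

Finally, $\phi^{(q)}(w)\cdot\phi^{(q)}(w')$ is the coefficient of $s^q$ in the formal series
$$\prod_{i=1}^d\sum_{a\ge0}s^aL_a(w_i)L_a(w_i')=\exp\Big(\sum_{a\ge1}S_as^a\Big).$$
Here $S_1=\sum_i(1-w_i)(1-w_i')$, and $|S_a|\lesssim d$ for every $a\le D$. The coefficient is therefore $\lesssim(|S_1|+\sqrt d)^q$ in absolute value. Eq. 14 and $|S_1|\lesssim d$ now give
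$$|\mathcal K(w,w')|\lesssim d^{-\delta}\big(1+S_1^2/d\big).$$

The terms of $S_1$ are independent, are bounded by $\log^4d$, and have negligible mean. Hoeffding's inequality gives $\mathbb E\exp(S_1^2/(Cd\log^8d))\le2$. By Jensen's inequality, the right side of Eq. 24 tends to one. ∎

## D. PROOF OF PROPOSITION 2

Let $A_r=\sum_iW_{ir}$, a gamma variable of shape $I$. Given $W$, the column sums $N_j$ are i.i.d., and for small $s$,
$$\log\mathbb E[(1+s)^{N_j}|W]=-\sum_r\log(1-s\kappa A_r).$$
Their factorial cumulants are thus $\kappa^q(q-1)!\sum_rA_r^q$. Substituting these exact values in Eq. 6 gives
$$R-\sum_{r=1}^R\frac{L_k^{(I-1)}(A_r)}{L_k^{(I-1)}(0)},$$
where $L_k^{(I-1)}$ is the generalized Laguerre polynomial. By orthogonality, each summand has mean zero and variance $\binom{I+k-1}{k}^{-1}$. This accounts for the first error term.

Given $W$, the central moment of order $2q$ of $N_j/(\kappa I)$ is $O_P(R^q)$. Its empirical cumulant of order $q$ therefore has error $O_P(R^{q/2}/\sqrt J)$. The estimator $\tilde R_k$ is a linear combination of these cumulants for $q\le k$, with bounded coefficients. This gives the second error term. When $\rho<k$ and $b\ge k^2$, both terms tend to zero. ∎
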